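\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Phase Retrieval for Tensor Products]{A Short Proof of Phase Retrieval for Tensor Products of Continuous Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of a theorem of Farshchian, Kamyabi-Gol, Arabyani-Neyshaburi and Esmaeelzadeh: a tensor product is a phase retrieval continuous frame if and only if both factors are. The proof covers real and complex separable Hilbert spaces and all $\sigma$-finite measures. It uses neither the complement property nor any lemma on overlapping supports. Their role is taken by the fact that the vectors outside a hyperplane span the space. The argument still works when one factor is replaced by operator measurements of arbitrary rank.
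\end{abstract}

\maketitle

\section{Introduction}

Frames go back to the work of Duffin and Schaeffer \cite{DS}. Their continuous version, in which a measure space replaces the index set, is due to Ali, Antoine and Gazeau \cite{AAG} and to Kaiser \cite{K}. A frame does phase retrieval if the magnitudes of its coefficients determine every vector up to a unimodular constant. Balan, Casazza and Edidin \cite{BCE} related this to the complement property, and their criterion was later carried over to infinite dimensions \cite{CCD} and to continuous frames \cite{AG}.

Farshchian, Kamyabi-Gol, Arabyani-Neyshaburi and Esmaeelzadeh proved that $F_1\otimes F_2$ is a phase retrieval continuous frame exactly when $F_1$ and $F_2$ are \cite[Theorem 5.2]{FKAE}. We take this to be the main theorem of their paper. They attribute the discrete case to a 2023 paper of Dowerah et al., which we have not been able to consult. The simplest earlier proof known to us is that of F\"uhr and Oussa \cite[Lemmas 4 and 5]{FO}, who proved the harder implication for families whose measurements are given at every index. Jaming and Rathmair \cite{JR} also recover phases one variable at a time, for a particular Fourier problem.

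The proofs in \cite{FKAE} and \cite{FO} follow the same plan. Two tensors with equal measurements give one phase for each row of the coefficient array and another for each column. A separate argument shows that any two nonzero columns have overlapping supports. This is \cite[Lemma 4(b)]{FO}, and in \cite{FKAE} it is deduced from the complement property. The column phases are then compared in pairs through a common row. For continuous frames the overlap must have positive measure, so that the common row can be chosen outside an exceptional null set.

We keep the first step of this plan, which shows that corresponding columns agree up to phase. We then observe that these are relations between vectors, so they can be tested against \emph{any} vector and not only against frame vectors. After the usual normalization by one nonzero reference, the two tensors agree on every test vector outside a hyperplane, and hence everywhere. The overlap lemma and the pairwise comparison of phases are no longer needed.

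The paper is arranged as follows. Section 2 fixes the conventions. Section 3 defines phase retrieval and briefly treats the characterization theorem of \cite{FKAE}, on which the original proof relies and which needs a correction. Section 4 proves the tensor product theorem, using only the definitions from the earlier sections.

\section{Continuous Frames}

All Hilbert spaces are separable, nonzero, and over the same field, $\mathbb R$ or $\mathbb C$. (The zero space is tacitly excluded in \cite{FKAE} too, since a zero tensor product says nothing about the other factor.) Inner products are linear in the first variable. Measures are positive and $\sigma$-finite, and a product of measure spaces carries the product $\sigma$-algebra.

\begin{definition}
A map $F:X\to H$ is a \emph{continuous frame} with respect to $(X,\mu)$ if it is weakly measurable, meaning that $x\mapsto\ip{f}{F(x)}$ is measurable for each $f\in H$, and there are bounds $0<A\le B<\infty$ with
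\[
A\|f\|^2\le\int_X|\ip{f}{F(x)}|^2\,d\mu(x)\le B\|f\|^2\qquad(f\in H).
\]
\end{definition}

\section{Phase Retrieval}

We write $f\sim g$ if $f=\lambda g$ for a scalar $\lambda$ with $|\lambda|=1$.

\begin{definition}
A continuous frame $F:X\to H$ does \emph{phase retrieval} if $f\sim g$ whenever $|\ip{f}{F(x)}|=|\ip{g}{F(x)}|$ for almost every $x$.
\end{definition}

The rest of this section is not used later. It records the valid part of \cite[Theorem 3.6]{FKAE}, by standard arguments; compare \cite{AG,B,BCE}. Call $F$ \emph{complete on} a measurable set $E$ if $f=0$ is the only vector with $\ip{f}{F(x)}=0$ for almost every $x\in E$. Put
\[
Q(f,g)=\int_X|\ip{f}{F(x)}|^2\,|\ip{g}{F(x)}|^2\,d\mu(x)\in[0,\infty].
\]

\begin{proposition}
For a continuous frame $F$ for a real Hilbert space $H$, the following are equivalent:
\begin{itemize}
\item[(a)] For every measurable $E$, the frame is complete on $E$ or on $X\setminus E$.
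\item[(b)] $F$ does phase retrieval.
\item[(c)] $Q(f,g)>0$ for all nonzero $f,g\in H$.
\end{itemize}
They follow from the next condition, and are equivalent to it if $\dim H<\infty$:
\begin{itemize}
\item[(d)] There is $\alpha>0$ with $Q(f,g)\ge\alpha\|f\|^2\|g\|^2$ for all $f,g\in H$.
\end{itemize}
\end{proposition}

\begin{proof}
We have $Q(f,g)=0$ exactly when, for some measurable $E$, the function $\ip{f}{F}$ vanishes a.e.\ on $E$ and $\ip{g}{F}$ vanishes a.e.\ off $E$. This gives (a)$\Leftrightarrow$(c). Also, $Q(f,g)=0$ exactly when $|\ip{f+g}{F}|=|\ip{f-g}{F}|$ a.e., while $f+g\sim f-g$ exactly when $f=0$ or $g=0$. Every pair of vectors has the form $(f+g,f-g)$, so (b)$\Leftrightarrow$(c).

Clearly (d) implies (c). By Fatou's lemma $Q$ is lower semicontinuous. If $\dim H<\infty$, it therefore attains its infimum over pairs of unit vectors, and (c) implies (d).
\end{proof}

In \cite{FKAE}, condition (d) is asserted to be equivalent to the others in every dimension. A standard frame shows that it is not.

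\begin{example}
In real $\ell^2(\mathbb N)$, take the basis vectors $e_i$ together with the vectors $2^{-i-j}(e_i+e_j)$, $1\le i<j$, and use counting measure. The added vectors have summable squared norms, so this is a frame. Its measurements determine every product $f_if_j$ of coordinates of $f$, so it does phase retrieval. All frame vectors have norm at most $1$, so $Q(e_1,e_n)\to0$ by dominated convergence. Thus (d) fails.
\end{example}

The fifth condition in \cite[Theorem 3.6]{FKAE} says that $Q(f,g)\ge\alpha\|g\|^2$ for all $f,g$. It fails at $f=0$, and it becomes (d) once the factor $\|f\|^2$ is inserted. Neither correction affects the tensor product theorem.

\section{Tensor product Hilbert spaces}

As in \cite{FKAE}, we realize $H_1\otimes H_2$ as the space of antilinear Hilbert--Schmidt maps $T:H_2\to H_1$, with $(f\otimes g)(t)=\ip{g}{t}f$. The antilinear adjoint $T^*:H_1\to H_2$ has the same Hilbert--Schmidt norm $\|T\|$, and
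\begin{equation}\label{pair}
\ip{T}{f\otimes g}=\ip{Tg}{f}=\ip{T^*f}{g}\qquad(f\in H_1,\ g\in H_2).
\end{equation}
Let $(X_1,\mu_1)$ and $(X_2,\mu_2)$ be measure spaces, and let $F_1:X_1\to H_1$ and $F_2:X_2\to H_2$ be any maps. Their tensor product $F=F_1\otimes F_2$ is defined on $(X_1\times X_2,\mu_1\otimes\mu_2)$ by $F(x,y)=F_1(x)\otimes F_2(y)$.

Fix an orthonormal basis $\{e_j\}$ of $H_1$. Then $\|TF_2(y)\|^2=\sum_j|\ip{T^*e_j}{F_2(y)}|^2$. If $F_2$ is a continuous frame with bounds $A_2,B_2$, integration gives
\begin{equation}\label{hs}
A_2\|T\|^2\le\int_{X_2}\|TF_2(y)\|^2\,d\mu_2(y)\le B_2\|T\|^2 .
\end{equation}

The next lemma concerns only the frame property. It is due to Balazs and Teofanov \cite{BT} and is quoted without proof in \cite{FKAE}. We include the verification to keep the paper self-contained.

\begin{lemma}\label{frame}
$F$ is a continuous frame if and only if $F_1$ and $F_2$ are continuous frames.
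\end{lemma}

\begin{proof}
Let $F$ be a frame with bounds $A,B$, and fix unit vectors $f_0\in H_1$, $g_0\in H_2$. There is a point $(x_0,y_0)$ with $\ip{f_0}{F_1(x_0)}\ip{g_0}{F_2(y_0)}\ne0$. The sections of $\ip{f\otimes g_0}{F}$ at $y_0$ and of $\ip{f_0\otimes g}{F}$ at $x_0$ show that $F_1$ and $F_2$ are weakly measurable. By Tonelli's theorem,
\[
A\|f\|^2\|g\|^2\le\int_{X_1}|\ip{f}{F_1}|^2\,d\mu_1\int_{X_2}|\ip{g}{F_2}|^2\,d\mu_2\le B\|f\|^2\|g\|^2 .
\]
In particular both integrals are positive and finite for $(f,g)=(f_0,g_0)$. Fixing $g=g_0$ gives frame bounds for $F_1$, and fixing $f=f_0$ gives them for $F_2$.

Conversely, let $F_i$ have bounds $A_i,B_i$. The function
\[
\ip{T}{F(x,y)}=\ip{TF_2(y)}{F_1(x)}=\sum_j\ip{T^*e_j}{F_2(y)}\ip{e_j}{F_1(x)}
\]
is measurable. Integrating its squared modulus in $x$ and then using \eqref{hs} gives the bounds $A_1A_2$ and $B_1B_2$.
\end{proof}

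We now prove the main theorem. The first implication and the relation \eqref{col} are obtained as in \cite{FKAE}; for \eqref{col} see also \cite{FO}. The simplification is in what follows \eqref{col}.

\begin{theorem}[{\cite[Theorem 5.2]{FKAE}}]\label{main}
The map $F=F_1\otimes F_2$ is a phase retrieval continuous frame for $H_1\otimes H_2$ if and only if $F_1$ and $F_2$ are phase retrieval continuous frames for $H_1$ and $H_2$, respectively.
\end{theorem}

\begin{proof}
By Lemma \ref{frame}, we may assume that all three maps are continuous frames.

First let $F$ do phase retrieval, and fix a unit vector $g\in H_2$. If $|\ip{f}{F_1}|=|\ip{f'}{F_1}|$ a.e., then $|\ip{f\otimes g}{F}|=|\ip{f'\otimes g}{F}|$ a.e. Hence $f\otimes g\sim f'\otimes g$, and evaluation at $g$ gives $f\sim f'$. The case of $F_2$ is symmetric.

Conversely, let $F_1$ and $F_2$ do phase retrieval, and suppose that $|\ip{S}{F}|=|\ip{T}{F}|$ a.e. By \eqref{pair}, Fubini's theorem and phase retrieval for $F_1$,
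\begin{equation}\label{col}
SF_2(y)\sim TF_2(y)\qquad\text{for almost every }y.
\end{equation}
If these vectors vanish for almost every $y$, then $S=T=0$ by \eqref{hs}. Otherwise some $g=F_2(y_0)$ satisfies $Sg\sim Tg\ne0$. Multiplying $S$ by a unimodular constant, we may assume that
\[
Sg=Tg=:u\ne0 .
\]

Take any $f\in H_1$ with $\ip{u}{f}\ne0$. Pairing \eqref{col} with $f$ gives
\[
|\ip{S^*f}{F_2(y)}|=|\ip{T^*f}{F_2(y)}|\qquad\text{for almost every }y,
\]
so $S^*f=\lambda T^*f$ for some scalar $\lambda$, by phase retrieval for $F_2$. Pairing this with $g$ gives $\ip{u}{f}=\lambda\ip{u}{f}$, so $\lambda=1$. Thus $S^*$ and $T^*$ agree outside $u^\perp$. They also agree at each $f\in u^\perp$, because $f=(f+u)-u$. Hence $S=T$.
\end{proof}

\begin{remark}
The earlier proofs pair \eqref{col} only with the vectors $f=F_1(x)$. With that restriction one must show that $F_1$ is complete on the set $\{x:\ip{u}{F_1(x)}\ne0\}$, which is exactly the overlap lemma. When all $f$ are allowed, the identity $f=(f+u)-u$ is enough. No new null sets arise, since the one in \eqref{col} serves for every $f$.
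\end{remark}

Unlike the earlier proofs, this one never returns to $F_1$ after \eqref{col}. The measurements on the first factor therefore need not come from a frame.

\begin{corollary}\label{op}
Let $\{P_i\}$ be a countable family of bounded positive operators on $H_1$ such that the numbers $\ip{P_if}{f}$ determine each $f\in H_1$ up to a unimodular constant. Let $F_2$ be a phase retrieval continuous frame for $H_2$. If $S,T\in H_1\otimes H_2$ satisfy
\[
\ip{P_iSF_2(y)}{SF_2(y)}=\ip{P_iTF_2(y)}{TF_2(y)}
\]
for every $i$ and almost every $y$, then $S\sim T$.
\end{corollary}

\begin{proof}
A countable union of null sets is null, so \eqref{col} holds. The rest of the proof of Theorem \ref{main} applies unchanged.
\end{proof}

Carmeli, Heinosaari, Schultz and Toigo \cite{CHST} asked, in finite dimensions, whether the product of two quantum measurements that determine pure states again determines pure states. They proved this when one measurement determines all states, or when one space has dimension at most three. For the operator $R_g=\ip{\cdot}{g}g$ we have $\ip{(P\otimes R_g)T}{T}=\ip{PTg}{Tg}$. Corollary \ref{op} thus gives a positive answer in all dimensions when one of the two measurements consists of rank-one operators.

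\end{document}
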